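# THE SHARP MINIMUM SCALE OF SPARSE SPIKE DECONVOLUTION ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seismic reflectivities are commonly estimated by an $\ell_1$ penalized deconvolution. Dossal and Mallat proved that it finds the exact support of Diracs located on the sampling grid, provided they are far enough apart and large enough. We determine how far apart and how large, asymptotically as the wavelet width $\sigma$, counted in samples, tends to infinity. For a smooth decaying wavelet whose autocorrelation is not compactly supported, the separation has a sharp threshold governed by the derivative of the autocorrelation. Above it, we find the exact leading constants for the penalty and the amplitudes in bounded noise, and gain a factor of order $\sigma$ on earlier conditions. In white Gaussian noise, when the separation is well above the threshold and the spikes are well above the detection level, no estimator finds the support asymptotically better. Finally, among all filters with prescribed frequency bands, the smallest noiseless minimum scale is asymptotic to a constant times $\sigma\log\sigma$, and we identify the constant.

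## 1. SEISMIC DECONVOLUTION ON A FINE GRID

In reflection seismology, the interfaces between geological layers are located from the echoes of a source pulse. A processed trace is modeled as

$$Y=\psi\star R+W,\qquad R=\sum_{i\in S}R(i)\,\delta_i .\tag{1}$$

Here $\psi\in\ell_2(\mathbb Z)$ is a real wavelet with $\|\psi\|_2=1$, $W$ is a noise, and the support $S\subset\{1,\dots,N\}$ of the reflectivity $R$ lists the depths of the interfaces. The sparse spike estimator, which goes back to Claerbout and Muir [6] and to Santosa and Symes [15], is

$$R_\gamma=\arg\min_{f\in\mathbb R^N}\ \tfrac12\|Y-\psi\star f\|_2^2+\gamma\|f\|_1,\qquad\gamma>0 .\tag{2}$$

If $W\notin\ell_2$, the constant $\frac12\|Y\|_2^2$ is dropped. The minimizer is unique, because finitely many translates of $\psi$ are linearly independent.

The minimum scale of a set is the smallest distance between two of its points. We call the set *$\Delta$-separated* if this distance is at least $\Delta$. Dossal and Mallat [8] proved that if $\hat\psi$ is $C^1$, there are $\Delta$ and $\Lambda<1$ such that $\operatorname{supp}R_\gamma\subset S$ for every $\Delta$-separated $S$, as soon as

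$$\gamma\ge\frac{\|W\|_\infty\|\psi\|_1}{1-\Lambda}.\tag{3}$$

The supports are equal for a suitable $\gamma$ when the amplitudes exceed five times the right side of (3). The number $\Lambda$ bounds their weak exact recovery coefficient (WERC), a computable substitute for the criteria of Fuchs [11] and Tropp [16]. Lorenz, Schiffler and Trede [13] extended this approach to general inverse problems.

Later work considered fine grids, on which the wavelet is $\sigma\gg1$ samples wide. For suitable wavelets, a separation proportional to $\sigma$ suffices for noiseless $\ell_1$ minimization under an equality constraint, and for approximate recovery in noise [5, 3]. However, Duval and Peyré [9, 10] showed that at such a separation the support of (2) is in general wrong on fine grids: spurious Diracs appear next to the true ones.

We find the separation at which these Diracs disappear, and the noise that can then be tolerated.

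- Theorem 1 gives the sharp threshold for $\Delta$. For the filter studied in [8] it is asymptotic to $C\sigma^{6/5}$ with $C\approx4.22$, whereas the WERC requires at least order $\sigma^{7/5}$.
- Theorem 2 lowers the penalty (3) and the amplitude condition from order $\sigma^{5/2}\|W\|_\infty$ to order $\sigma^{3/2}\|W\|_\infty$, with the exact constant.
- Theorem 3 compares (2) with all other estimators in Gaussian noise. Well above the separation threshold and the detection level, the leading constants agree.
- Theorem 4 gives the best minimum scale among band-limited filters. For the filter of [8], prefiltering the trace reduces it to $(2/\pi+o(1))\,\sigma\log\sigma$, and no prefilter does better.

The theorems concern Diracs on the grid and are asymptotic in $\sigma$. The first three use the regularity hypothesis (H) of Section 2. Theorems 1, 2 and 4 are uniform in $N$ and in the number of Diracs.

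## 2. SUPPORT RECOVERY WITHOUT NOISE

Let $g_i=\psi(\cdot-i)$ and $c(k)=\langle g_0,g_k\rangle$. For a finite set $S$, let $\mathbf D_S$ have columns $(g_i)_{i\in S}$, and let $G=\mathbf D_S^*\mathbf D_S$. For $j\notin S$ put

$$x_j=G^{-1}\mathbf D_S^*g_j,\qquad w_j=g_j-\mathbf D_Sx_j .$$

We start from the optimality conditions used by Fuchs [11] and Tropp [16].

**Lemma 1.** *Let $f$ minimize the functional in (2) among vectors supported in $S=\operatorname{supp}R$. There is $u\in[-1,1]^S$, with $u_l=\operatorname{sign}f(l)$ whenever $f(l)\ne0$, such that*

$$f=R+G^{-1}(\mathbf D_S^*W-\gamma u).\tag{4}$$

*We have $\operatorname{supp}R_\gamma\subset S$, or equivalently $R_\gamma=f$, if and only if*

$$|\langle W,w_j\rangle+\gamma\langle u,x_j\rangle|\le\gamma\quad\text{for all }j\in\{1,\dots,N\}\setminus S.\tag{5}$$

*Proof.* Optimality on $S$ reads $\mathbf D_S^*(Y-\mathbf D_Sf)=\gamma u$, which is (4). Optimality at $j\notin S$ reads $|\langle Y-\mathbf D_Sf,g_j\rangle|\le\gamma$. Substituting (4) gives (5). ∎

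Let $\Delta^*(\psi)$ be the least integer $\Delta\ge2$ such that, for $W=0$, we have $\operatorname{supp}R_\gamma\subset S$ for all $N$, all $\gamma>0$ and all $R$ with $\Delta$-separated support. It is infinite if there is no such integer. It is the best constant in the noiseless case of the theorem of [8]. By Lemma 1, for integers $\Delta\ge2$,

$$\Delta\ge\Delta^*\iff\|x_j\|_1\le1\ \text{ for all finite $\Delta$-separated $S$ and all } j\notin S.\tag{6}$$

For necessity, translate $S\cup\{j\}$ into $\{1,\dots,N\}$, give $R$ the signs of $x_j$, and take $\gamma$ small. Here and below, a zero coordinate of $x_j$ is given the sign $+1$.

When $j$ is next to a point $i$ of $S$, the vectors $g_j$ and $g_i$ are almost equal. To exploit this, we subtract the nearest atom before taking absolute values. For $j\notin S$, let $i$ be a nearest point of $S$, let $k=j-i$, and define

$$q_j=1-|c(k)|,\qquad r_j=g_j-c(k)g_i,\qquad b_j=\mathbf D_S^*r_j,\qquad\kappa_j=\frac{\|b_j\|_1}{q_j}.$$

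Then

$$x_j=c(k)\delta_i+G^{-1}b_j,\qquad w_j=r_j-\mathbf D_SG^{-1}b_j .\tag{7}$$

As in [8], put $\alpha=\max_{m\in S}\sum_{l\in S\setminus\{m\}}|c(l-m)|$.

**Lemma 2.** *If $\alpha<1$, then*

$$1-\frac{\kappa_j}{1-\alpha}\ \le\ \frac{1-\|x_j\|_1}{q_j}\ \le\ 1-\frac{1-2\alpha}{1-\alpha}\,\kappa_j .\tag{8}$$

*If moreover $R_\gamma$ has support $S$ and signs $u$, then*

$$u_lR(l)\ge\frac{(1-2\alpha)\gamma-\|\mathbf D_S^*W\|_\infty}{1-\alpha}\quad\text{for all }l\in S.\tag{9}$$

*Proof.* By the Neumann series, $G^{-1}-I$ has norm at most $\alpha/(1-\alpha)$ on $\ell_1$ and on $\ell_\infty$. Since $b_j(i)=0$, we have $\|c(k)\delta_i+b_j\|_1=|c(k)|+\|b_j\|_1$. By (7), $\|x_j\|_1$ differs from this number by at most $\alpha\|b_j\|_1/(1-\alpha)$, which gives (8). For (9), multiply coordinate $l$ of (4) by $u_l$ and use $u_lf(l)\ge0$. ∎

The sufficient condition $\kappa_j<1-\alpha$ holds whenever the WERC condition $\sum_{l\in S}|c(j-l)|<1-\alpha$ does, because

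$$\|b_j\|_1\le\sum_{l\in S}|c(j-l)|-(1-\alpha)|c(k)|.$$

By (8), it is also nearly necessary when $\alpha$ is small.

We now sample a fixed wavelet $\Psi$ more and more finely. Put $e(x)=(1+|x|)^{-p}$ and assume:

**(H)** *$\Psi\in C^2(\mathbb R)$ is real, $\|\Psi\|_2=1$, and $|\Psi|+|\Psi'|+|\Psi''|=O(e)$ for some $p>1$. The autocorrelation $a(t)=\int\Psi(x)\Psi(x-t)\,dx$ is not compactly supported.*

Let $h=1/\sigma$ and $\psi(n)=\Psi(nh)/\nu$, where $\nu>0$ makes $\|\psi\|_2=1$. Let $d_i(n)=\Psi'((n-i)h)/\nu$ and $\lambda=\|\Psi'\|_2^2$. For an integer $\Delta\ge2$, set

$$T=\frac\Delta\sigma,\qquad M(T)=\sup_X\sum_{t\in X\setminus\{0\}}|a'(t)|,\qquad\theta=\frac{2\sigma M(T)}{\lambda},\tag{10}$$

where $X$ ranges over the finite $T$-separated subsets of $\mathbb R$ that contain $0$. Under (H), $M$ is positive and nonincreasing.

We collect some estimates, valid for large $\sigma$ with constants depending only on $\Psi$. We have $e(x+y)=O(e(x))$ for $|y|\le1$. Both $\int e(x)e(x-t)\,dx$ and $h\sum_ne(nh)e(nh-t)$ are $O(e(t))$, because at each point one of the two factors is $O(e(t))$. In particular $a$, $a'$ and $a''$ are $O(e)$.

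A Riemann sum of step $h$ differs from the integral by at most $h$ times the total variation of the integrand. Hence $\nu^2=\sigma(1+O(h))$ and, with $t=(l-i)h$,

$$c(l-i)=a(t)+O(he(t)),\qquad\langle d_i,g_l\rangle=a'(t)+O(he(t)),\qquad\langle d_i,d_l\rangle=O(e(t)),\tag{11}$$

$$\|d_i\|_2^2=\lambda+O(h),\qquad\|d_i\|_1=\sqrt\sigma\,(\|\Psi'\|_1+O(h)),\qquad\|\psi\|_1=\sqrt\sigma\,(\|\Psi\|_1+O(h)).\tag{12}$$

If $S$ is $\Delta$-separated and $i\in S$, then

$$\sum_{l\in S\setminus\{i\}}e((l-i)h)\le2\sum_{m\ge1}(mT)^{-p}=O(T^{-p}).\tag{13}$$

In particular $\alpha=O(T^{-p})$. Finally, for $0<s=|k|h\le1$, Taylor's formula gives

$$g_{i+k}-g_i=-kh\,d_i+z,\qquad|z(n)|\le Cs^2\sqrt h\;e((n-i)h).\tag{14}$$

Thus $\|z\|_2=O(s^2)$, and $1-c(k)=\frac12\|g_{i+k}-g_i\|_2^2=\frac12\lambda s^2(1+O(s))$.

**Lemma 3.** *Assume (H), and let $\sigma$ and $T$ exceed constants depending only on $\Psi$.*

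*(a) For every finite $\Delta$-separated $S$ and every $j\notin S$, we have $\kappa_j\le\theta+O(T^{-p})$. Some pair $(S,j)$ with $k=1$ satisfies $\kappa_j=\theta+O(T^{-p})$. We call it the extremal pair.*

*(b) If $\theta\le1$, then for all such $S$ and $j$,*

$$\frac{w_j}{q_j}=-\frac{2\sigma}{\lambda k}\,d_i+y_j,\qquad\|y_j\|_2=O(1),\qquad\|y_j\|_1=O(\sqrt\sigma).\tag{15}$$

*Proof.* We first show that

$$\frac{r_j}{q_j}=-\frac{2\sigma}{\lambda k}\,d_i+z_j,\qquad|z_j(n)|\le C\sqrt h\,\big[e((n-i)h)+e((n-j)h)\big].\tag{16}$$

Let $s=|k|h$, and let $s_0$ be a small constant. If $s\le s_0$, then $q_j=1-c(k)=\frac12\lambda s^2(1+O(s))$, so $kh/q_j=2\sigma/(\lambda k)+O(1)$. Since $r_j=(g_j-g_i)+q_jg_i$, (16) follows from (14).

If $s>s_0$, then $q_j$ is bounded below, by (11) and because $\sup_{|t|\ge s_0}|a(t)|<1$. Also $\sigma/|k|\le1/s_0$. Each of $r_j/q_j$ and $2\sigma d_i/(\lambda k)$ then satisfies the bound required of $z_j$. This proves (16).

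Let $l\in S\setminus\{i\}$ and $t_l=(l-i)h$. Since $i$ is nearest to $j$, we have $|l-j|\ge|l-i|/2$, so $\langle z_j,g_l\rangle=O(e(t_l))$. By (11) and (16),

$$\frac{b_j(l)}{q_j}=-\frac{2\sigma}{\lambda k}\,a'(t_l)+O(e(t_l)).$$

Summing with (13) gives

$$\kappa_j=\frac{2\sigma}{\lambda|k|}\sum_{l\in S\setminus\{i\}}|a'(t_l)|+O(T^{-p})\le\theta+O(T^{-p}).$$

For the extremal pair, choose $X$ in (10) whose sum is within $hT^{-p}$ of $M(T)$. Take $S=\{\lfloor\sigma t\rfloor:t\in X\}$, $i=0$ and $j=1$. This set is $\Delta$-separated because $\Delta$ is an integer. Rounding changes each $a'(t)$ by $O(he(t))$, so $\kappa_1=\theta+O(T^{-p})$. This proves (a).

If $\theta\le1$, then $\|G^{-1}b_j\|_1/q_j\le\kappa_j/(1-\alpha)=O(1)$. Hence $\mathbf D_SG^{-1}b_j/q_j$ is $O(1)$ in $\ell_2$ and $O(\sqrt\sigma)$ in $\ell_1$. The same bounds hold for $z_j$, so (15) follows from (7) and (16). ∎

**Theorem 1.** *Assume (H) and fix $\eta\in(0,1)$. The following holds for all large $\sigma$ and every integer $\Delta\ge2$.*

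*(i) If $\theta\le1-\eta$, then $\Delta\ge\Delta^*$.*

*(ii) If $\theta\ge1+\eta$, then $\Delta<\Delta^*$. Moreover, there are $N$ and a reflectivity with $\Delta$-separated support $S$ such that, with $W=0$, no $\gamma>0$ gives $\operatorname{supp}R_\gamma=S$.*

*Proof.* (i) Since $M$ is positive and nonincreasing, $\theta\le1$ forces $T\to\infty$ as $\sigma\to\infty$, uniformly in $\Delta$. Thus $\alpha=o(1)$, and Lemmas 2 and 3 give, uniformly in $S$ and $j$,

$$\frac{1-\|x_j\|_1}{q_j}\ge1-\theta-o(1),\tag{17}$$

with equality up to $o(1)$ for the extremal pair. Now apply (6).

(ii) Fix a large constant $T_1$, depending on $\Psi$ and $\eta$. If $T<T_1$, replace $\Delta$ by $\lceil\sigma T_1\rceil$. This only strengthens the claim, and the new $\theta$ is at least $2\sigma M(T_1+1)/\lambda\ge2$. We may therefore assume $T\ge T_1$.

For the extremal pair we then have $\alpha<1/2$ and $\kappa_j>(1-\alpha)/(1-2\alpha)$. By (8), $\|x_j\|_1>1$, so $\Delta<\Delta^*$. Translate the pair into $\{1,\dots,N\}$ and give $R$ the signs of $x_j$. If $R_\gamma$ had support $S$, it would have the signs of $R$ by (9). Then (5) would give $\|x_j\|_1\le1$, a contradiction. ∎

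The mechanism of failure is the one found in [9]: the other Diracs tilt the dual certificate at a point of $S$. The number $\theta$ compares the largest possible tilt with the drop of the main lobe over one sample.

## 3. SUPPORT RECOVERY WITH NOISE

By (5), the inclusion $\operatorname{supp}R_\gamma\subset S$ holds if

$$|\langle W,w_j\rangle|\le\gamma\,(1-\|x_j\|_1)\quad\text{for all }j\in\{1,\dots,N\}\setminus S.\tag{18}$$

The parameter rules of [8, 13, 16] compare a bound on the largest left side with the smallest right side. The right side is smallest next to a Dirac, but (15) shows that $w_j$ is small there too. We therefore compare the two sides at each $j$.

**Theorem 2.** *Assume (H), fix $\eta\in(0,1)$, and let $\sigma$ be large enough, depending only on $\Psi$ and $\eta$. Suppose that $\theta\le1-\eta$. For $\varepsilon>0$ put*

$$\gamma_c=\frac{2\|\Psi'\|_1}{\|\Psi'\|_2^2}\;\frac{\sigma^{3/2}\,\varepsilon}{1-\theta}.$$

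*(i) If $S$ is $\Delta$-separated, $\|W\|_\infty\le\varepsilon$ and $\gamma\ge(1+\eta)\gamma_c$, then*

$$\operatorname{supp}R_\gamma\subset S\qquad\text{and}\qquad\|R_\gamma-R\|_\infty\le(1+\eta)\gamma .$$

*In particular, $R_\gamma$ has the support and the signs of $R$ if $\min_{i\in S}|R(i)|>(1+\eta)\gamma$.*

*(ii) Both conditions are sharp. There are $N$, a $\Delta$-separated set $S$, signs $u^*\in\{\pm1\}^S$ and a noise with $\|W\|_\infty\le\varepsilon$ such that, for $R=Au^*$:*

- *if $\gamma\le(1-\eta)\gamma_c$ and $A$ is large enough, then $\operatorname{supp}R_\gamma\not\subset S$;*
- *if $A=(1-\eta)\gamma_c$, then no $\gamma>0$ gives $\operatorname{supp}R_\gamma=S$.*

*Proof.* By (12) and (15),

$$\varepsilon\|w_j\|_1/q_j\le(1+o(1))(1-\theta)\gamma_c,\tag{19}$$

with asymptotic equality when $k=1$. Also $\|\mathbf D_S^*W\|_\infty\le\varepsilon\|\psi\|_1=o(\gamma_c)$.

(i) Together, (17) and (19) give (18). By (4),

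$$\|R_\gamma-R\|_\infty\le\frac{\gamma+\varepsilon\|\psi\|_1}{1-\alpha}\le(1+\eta)\gamma.$$

(ii) Take the extremal pair $(S,j)$, translated into $\{1,\dots,N\}$. Let $u^*=\operatorname{sign}x_j$ and $W=\varepsilon\operatorname{sign}w_j$. If $R_\gamma$ has support $S$ and signs $u^*$, then (5) gives $\varepsilon\|w_j\|_1\le\gamma(1-\|x_j\|_1)$. The equality cases of (17) and (19) then yield

$$\gamma\ge(1-o(1))\gamma_c.\tag{20}$$

If $A$ is large, the vector $f$ in (4) has support $S$ and signs $u^*$. So (20) excludes $R_\gamma=f$ when $\gamma\le(1-\eta)\gamma_c$.

Now let $A=(1-\eta)\gamma_c$, and suppose that $R_\gamma$ has support $S$ and signs $u$. By (9),

$$A\,u_lu^*_l\ge(1-o(1))\gamma-o(\gamma_c)\quad\text{for all }l\in S.$$

This forces $u=u^*$. Hence (20) applies, and the same inequality gives $A\ge(1-o(1))\gamma_c$, a contradiction. ∎

In (3) one has $\Lambda\ge|c(1)|$, and $1-|c(1)|\sim\lambda/(2\sigma^2)$. The right side of (3) is therefore at least of order $\sigma^{5/2}\|W\|_\infty$. Theorem 2 gains a factor of order $\sigma$.

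No estimator can improve the order $\sigma^{3/2}$. Indeed, $A\delta_i$ and $A\delta_{i+1}$ can produce the same trace when $A\|g_{i+1}-g_i\|_\infty\le2\varepsilon$, and $\|g_{i+1}-g_i\|_\infty=O(\sigma^{-3/2})$.

For Gaussian noise, this comparison can be made with exact constants. Let the $W(n)$ be independent $\mathcal N(0,v^2)$ variables. Let $\mathcal R$ be the class of reflectivities on $\{1,\dots,N\}$ with at most $K$ Diracs, a $\Delta$-separated support, and amplitudes of modulus at least $A$. Put

$$\rho=\frac{A\sqrt\lambda}{2\sigma v},\qquad\Pi(x)=\mathbb P(|Z|\le x)\quad\text{for }Z\sim\mathcal N(0,1).$$

**Theorem 3.** *Assume (H). Let $\sigma\to\infty$, with $\Delta,N,K,A,v$ depending on $\sigma$ so that*

$$\limsup\theta<1,\qquad N\ge2K\Delta,\qquad v\sqrt{\log N}=o(A).$$

*Fix $\eta\in(0,\frac12)$.*

*(i) With $\gamma=(1-\eta)A$,*

$$\inf_{R\in\mathcal R}\mathbb P(\operatorname{sign}R_\gamma=\operatorname{sign}R)\ge\Pi\big((1-2\eta)(1-\theta)\rho\big)^K-o(1).$$

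*(ii) Every estimator $\hat S(Y)$ of the support satisfies*

$$\inf_{R\in\mathcal R}\mathbb P(\hat S=S)\le\Pi\big((1+\eta)\rho\big)^K+o(1).$$

*Proof.* Put $X_i=\langle W,d_i\rangle/(v\|d_i\|_2)$. By (11)–(13), the covariance matrix of $(X_i)_{i\in S}$ lies between $(1-o(1))I$ and $(1+o(1))I$. Anderson's inequality [2] states that increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence, uniformly in $S'\subset S$ and $x>0$,

$$\Pi((1-o(1))x)^{|S'|}\le\mathbb P\big(|X_i|\le x\text{ for all }i\in S'\big)\le\Pi((1+o(1))x)^{|S'|}.\tag{21}$$

Moreover $N\to\infty$. By a union bound, for any $N$ deterministic vectors $y\in\ell_2$, with probability $1-o(1)$ they all satisfy

$$|\langle W,y\rangle|\le2v\sqrt{\log N}\,\|y\|_2=o(A)\|y\|_2.\tag{22}$$

(i) Consider the event on which (22) holds for the vectors $y_j$ of (15) and for the $g_i$, $i\in S$, and on which $|X_i|\le(1-\frac32\eta)(1-\theta)\rho$ for all $i\in S$. By (21), it has at least the stated probability. On this event,

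$$|\langle W,w_j\rangle|/q_j\le(1-\tfrac32\eta)(1-\theta)A+o(A).$$

With (17), this gives (18). Then (4) gives $\|R_\gamma-R\|_\infty\le(\gamma+o(A))/(1-\alpha)<A$, so the signs agree.

(ii) Let $\xi_1,\dots,\xi_K$ be independent and uniform in $\{1,\dots,\Delta\}$, and take

$$R=A\sum_{m=1}^K\delta_{2(m-1)\Delta+\xi_m}\in\mathcal R .$$

The worst success probability of $\hat S$ is at most its average over $\xi$. Since the prior is uniform, this average is largest for the maximum likelihood estimator of $\xi$.

Let $S'$ consist of the positions with $1<\xi_m<\Delta$. If maximum likelihood succeeds, moving a Dirac $i\in S'$ by one sample does not increase the likelihood. This means that

$$\langle W,g_{i\pm1}-g_i\rangle\le\tfrac A2\|g_{i\pm1}-g_i\|_2^2=\tfrac12A\lambda h^2(1+o(1)).$$

Apply (22) to the at most $2K$ remainders in (14), whose norms are $O(h^2)$. Outside an event of probability $o(1)$, success then implies $|X_i|\le(1+o(1))\rho$ for all $i\in S'$.

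Put $y=1-\Pi((1+\eta)\rho)$. The variable $|S'|$ is binomial with parameters $K$ and $1-2/\Delta$. By (21), the average success probability is at most

$$\mathbb E\,(1-y)^{|S'|}+o(1)=\big(1-(1-2/\Delta)y\big)^K+o(1).$$

The derivative of $t\mapsto(1-ty)^K$ has modulus at most $1/t$ on $(0,1]$. The last expression is therefore at most $(1-y)^K+2/(\Delta-2)+o(1)$. Since $\Delta\to\infty$, this proves (ii). ∎

When $\theta\to0$, the two bounds differ only by an arbitrarily small relative change of amplitude. If also $K\to\infty$, $N\ge2K\Delta$ and $\log N=o(\sigma^2\log K)$, then (2) and the best possible estimator have the same sharp threshold

$$A\sim\frac{2\sigma v\sqrt{2\log K}}{\|\Psi'\|_2}.$$

This contrasts with other correlated designs, for which Ji and Jin [12] showed that $\ell_1$ penalization misses the optimal recovery boundary.

## 4. MINIMUM SCALE OF SPECIFIC AND OPTIMAL FILTERS

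Theorem 1 reduces the computation of $\Delta^*$ to that of $M$. Since $M>0$, it shows that $\Delta^*/\sigma\to\infty$ for every wavelet satisfying (H).

The filter of [8] has $\hat\Psi(\omega)$ proportional to $\cos^2\omega$ on $[-\pi/2,\pi/2]$ and zero elsewhere. It satisfies (H) with $p=3$, and

$$a(t)=\frac{128\sin(\pi t/2)}{\pi t(t^2-4)(t^2-16)},\qquad\lambda=\frac{\pi^2}{12}-\frac58,\qquad a'(t)=\frac{64\cos(\pi t/2)}{t^5}+O(t^{-6}).$$

It follows that $M(T)\sim128\,\zeta(5)\,T^{-5}$. For the upper bound, the $m$-th point of $X$ on either side of $0$ has modulus at least $mT$. For the lower bound, take multiples of the smallest even integer above $T$. Solving $\theta=1\pm\eta$ and letting $\eta\to0$ gives

$$\Delta^*\sim\Big(\frac{256\,\zeta(5)}{\pi^2/12-5/8}\Big)^{1/5}\sigma^{6/5}\approx4.22\,\sigma^{6/5}.$$

In comparison, the WERC condition implies $\alpha<1-|c(1)|=O(\sigma^{-2})$. Here $c(k)=a(k/\sigma)$, and two Diracs suffice to make $\alpha$ of order $T^{-5}$. So that condition needs $\Delta$ of order at least $\sigma^{7/5}$.

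For the Ricker wavelet, $\Psi(x)$ is proportional to $(1-x^2)\exp(-x^2/2)$. Then $a(t)=(1-t^2+t^4/12)\exp(-t^2/4)$ and $\lambda=5/2$. Since $|a'|$ is eventually decreasing, for large $T$ we have

$$M(T)=2\sum_{m\ge1}|a'(mT)|\sim\tfrac1{12}T^5\exp(-T^2/4).$$

Theorem 1 gives

$$(\Delta^*/\sigma)^2=4\log\sigma+10\log\log\sigma+4\log\tfrac{32}{15}+o(1).$$

For this wavelet, any $\Delta\ge(1+\eta)\Delta^*$ with fixed $\eta>0$ already gives $\theta\to0$.

One may also filter the trace before applying (2). This changes the wavelet but cannot enlarge its frequency band. Spectral weighting by extremal functions was used by Dolph [7] to lower side lobes, and by Moitra [14] for super-resolution. We determine how much it can reduce $\Delta^*$.

Let $E=-E$ be a finite union of compact intervals of positive length, and let $\Omega=\max E$. Let $\mathcal B_T$ be the space of entire functions of exponential type at most $T$ that are bounded on $\mathbb R$. They satisfy $|F(z)|\le\|F\|_\infty e^{T|\operatorname{Im}z|}$ and Bernstein's inequality $\|F'\|_\infty\le T\|F\|_\infty$; see [4]. Define

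$$\mu(E)=\sup\big\{T^{-1}\log\|F\|_\infty:\ T>0,\ F\in\mathcal B_T,\ |F|\le1\text{ on }\mathbb R\setminus E\big\}.$$

Extremal problems of this type go back to Akhiezer and Levin [1]. We need only the following standard facts, where $E^\eta=E+[-\eta,\eta]$.

**Lemma 4.** *We have $\mu([-\Omega,\Omega])=\Omega$ and $0<\mu(E)\le\Omega$. Moreover $\mu(E^\eta)\to\mu(E)$ as $\eta\to0$.*

*Proof.* Let $F\in\mathcal B_T$ satisfy $|F|\le1$ on $\mathbb R\setminus[-\Omega,\Omega]$. In the plane slit along these two half-lines, $\log|F(z)|-T\operatorname{Re}\sqrt{\Omega^2-z^2}$ is subharmonic. It is bounded above, since $\operatorname{Re}\sqrt{\Omega^2-z^2}\ge|\operatorname{Im}z|$, and it is nonpositive on the slits. By the Phragmén–Lindelöf principle it is nonpositive, so $\|F\|_\infty\le e^{T\Omega}$.

The functions $\cos(T\sqrt{z^2-\Omega^2})$, with $T\to\infty$, show that the exponent is sharp. Monotonicity and translation invariance then give $0<\mu(E)\le\Omega$.

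Now let $|F|\le1$ on $\mathbb R\setminus E^\eta$. Then $\log|F(z)|\le T(\Omega+\eta+|\operatorname{Im}z|)$. Around each endpoint of $E^\eta$, take a disc of small fixed radius, slit along the real radius that points out of $E^\eta$. A square root maps it to a half-disc, so the circle has harmonic measure $O(\sqrt\eta)$ at points within $\eta$ of the center. Hence $\log|F|\le CT\sqrt\eta$ on $E^\eta\setminus E$. Applying the definition of $\mu(E)$ to $e^{-CT\sqrt\eta}F$ gives $\mu(E)\le\mu(E^\eta)\le\mu(E)+C\sqrt\eta$. ∎

**Theorem 4.** *Let $\Delta_E(\sigma)$ be the minimum of $\Delta^*(\psi)$ over all real filters $\psi\in\ell_2(\mathbb Z)$ of norm one whose Fourier transform on $[-\pi,\pi]$ vanishes outside $E/\sigma$. Then*

$$\Delta_E(\sigma)\sim\frac{\sigma\log\sigma}{\mu(E)}\qquad(\sigma\to\infty).$$

*For large $\sigma$, this value is attained up to a factor $1+o(1)$ by filters with continuous Fourier transforms supported in the interior of $E/\sigma$.*

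*Proof.* We use the Fejér kernel $V_\tau(t)=\big(\sin(\tau t/2)/(\tau t/2)\big)^2$. Its Fourier transform is nonnegative and supported in $[-\tau,\tau]$, and $\int V_\tau=2\pi/\tau$. As before, $h=1/\sigma$ and $T=\Delta/\sigma$.

*Lower bound.* Let $\Delta=\Delta^*(\psi)$ be finite. Extend $c$ to $\mathbb R$ by $c(x)=\frac1{2\pi}\int_{-\pi}^\pi|\hat\psi(\omega)|^2e^{\mathrm i\omega x}d\omega$, and put $b(x)=c(x-1)-c(1)c(x)$. Then $b(0)=0$ and $b(1)=1-c(1)^2>0$.

Take $S=\{0,l\}$ with $|l|\ge\Delta$, and $j=1$. By (7),

$$x_1=c(1)\delta_0+\frac{b(l)}{1-c(l)^2}\big(\delta_l-c(l)\delta_0\big),\qquad\text{so}\qquad\|x_1\|_1\ge|c(1)|+\frac{|b(l)|}{1+|c(l)|}.$$

By (6), $|b(l)|\le2(1-|c(1)|)\le2b(1)$.

The function $B(t)=b(\sigma t)$ has its spectrum in $E$. Let $H=\|B\|_\infty>0$. Bernstein's inequality gives $b(1)=B(h)-B(0)\le\Omega hH$. Applying it again between consecutive samples, we obtain

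$$|B(t)|\le3\Omega hH\quad\text{for all real }|t|\ge T.$$

Choose $t_0$ with $|B(t_0)|\ge H/2$, and put $B_1=B\,V_\eta(\cdot-t_0)$. Write $\hat B_1=F+\tilde F$, where $F\in\mathcal B_T$ is the Fourier transform of $B_1\mathbf 1_{[-T,T]}$. Then $|\tilde F|\le6\pi\Omega hH/\eta$ on $\mathbb R$. Since $\hat B_1$ vanishes outside $E^\eta$, the same bound holds there for $F$. By the definition of $\mu$,

$$\|\hat B_1\|_\infty\le\frac{12\pi\Omega hH}{\eta}\,e^{\mu(E^\eta)T}.$$

Fourier inversion at $t_0$ gives $\sigma\le Ce^{\mu(E^\eta)T}$, where $C$ depends only on $E$ and $\eta$. Letting $\sigma\to\infty$ and then $\eta\to0$, Lemma 4 gives the lower bound.

*Upper bound.* Write $\mu=\mu(E)$ and fix $0<\eta<\mu/3$. Choose $T_0$ and $F\in\mathcal B_{T_0}$ with $|F|\le1$ on $\mathbb R\setminus E$ and $\|F\|_\infty>e^{(\mu-\eta)T_0}$. The set

$$U=\{\omega\in\mathbb R:\ \max(|F(\omega)|,|F(-\omega)|)\ge e^{\eta T_0}\}$$

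is a symmetric compact subset of the interior of $E$. Fix $\tau>0$ such that $U+[-\tau,\tau]$ also lies in that interior. The constants below depend on these choices but not on $\sigma$.

Let $n$ be the least integer such that $L=2nT_0\ge\log\sigma/(\mu-3\eta)$. With $\delta=\min(1/2,1/\Omega)$, define

$$P(\omega)=\big(|F(\omega)|^{2n}+|F(-\omega)|^{2n}\big)V_\delta(\omega)^2,\qquad\varphi(t)=\frac{\int_UP(\omega)e^{\mathrm i\omega t}\,d\omega}{\int_UP(\omega)\,d\omega}.$$

The function $P$ is integrable and extends to an entire function of type at most $L+1$. By the Paley–Wiener theorem, $\int_{\mathbb R}P(\omega)e^{\mathrm i\omega t}d\omega=0$ for $|t|\ge L+1$. For such $t$, the numerator of $\varphi$ is therefore minus the integral over $\mathbb R\setminus U$, where $P\le2e^{\eta L}V_\delta^2$.

The denominator is at least $C^{-1}e^{(\mu-\eta)L}$, because $|F|>e^{(\mu-\eta)T_0}$ on a fixed subinterval of $U$ and $V_\delta>0$ on $E$. Since $|\omega|V_\delta^2$ is integrable,

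$$|\varphi(t)|+|\varphi'(t)|\le C\xi\quad\text{for }|t|\ge L+1,\qquad\text{where }\xi=e^{-(\mu-2\eta)L}=o(1/\sigma).$$

Put $a_*=\varphi V_\tau$. Then $a_*(t)=\int m(\omega)e^{\mathrm i\omega t}d\omega$, where $m$ is an even continuous probability density supported in $U+[-\tau,\tau]$. The filter defined by $\hat\psi(\omega)=\sqrt{2\pi\sigma\,m(\sigma\omega)}$ is admissible and has $c(k)=a_*(kh)$.

Take $\Delta=\lceil\sigma(L+2)\rceil$. Let $S$ be $\Delta$-separated, let $j\notin S$ have nearest point $i\in S$, and put $k=j-i$, $s=|k|h$ and $t_l=(l-i)h$. Since $|a_*|\le V_\tau$, we have $\alpha=O(T^{-2})$ and $q_j\ge C^{-1}\min(s^2,1)$. For $l\in S\setminus\{i\}$,

$$b_j(l)=a_*(t_l-kh)-a_*(kh)\,a_*(t_l).$$

If $s>1$, we use $|t_l-kh|\ge|t_l|/2$ to get $|b_j(l)|\le Ct_l^{-2}$. Hence $\kappa_j=O(T^{-2})$.

If $s\le1$, we use $|1-a_*(s)|\le\Omega s$, together with $|a_*(t)|+|a_*'(t)|\le C\xi t^{-2}$ for $|t|\ge L+1$. These give $|b_j(l)|\le Cs\xi t_l^{-2}$, so $\kappa_j\le C\xi/s\le C\sigma\xi=o(1)$.

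By Lemma 2 and (6), $\Delta^*(\psi)\le\Delta$ for large $\sigma$. Finally, $\Delta\sim\sigma\log\sigma/(\mu-3\eta)$, and $\eta$ is arbitrary. ∎

Suppose that the Fourier transform of the physical wavelet vanishes outside $E/\sigma$, and is continuous and nonzero in its interior. Then each filter constructed above is obtained from it by a bounded Fourier multiplier, so Theorem 4 gives the best noiseless minimum scale that prefiltering can reach. For the filter of [8], $E=[-\pi/2,\pi/2]$, and the minimum scale drops from about $4.22\,\sigma^{6/5}$ to $(2/\pi+o(1))\,\sigma\log\sigma$.
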